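\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\lm}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}

\newcommand{\pb}{\noindent\textbf{Proof. }}
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}

\begin{document}

\title{Positive Consensus of Uncertain Heterogeneous Agents:\\
A Separation Principle and Exact Solvability Conditions}
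\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This paper determines when heterogeneous positive agents with uncertain parameters can reach an exact consensus by output feedback while their states stay nonnegative. The parameters range over a small neighborhood of their nominal values, with known zero entries in the input and output matrices. Every state may receive an unknown nonnegative inflow, and the consensus trajectory is fixed by the average of the agents' reference values. We first show that no linear controller with bounded coefficients solves this problem. We then prove a separation principle: a positive plant can be stabilized by some causal output feedback that keeps its state nonnegative if and only if it passes a one-sided Hautus test and its dual. Adding a rectified internal model loop, we solve the consensus problem over switching connected graphs under these two tests, the classical nonresonance condition, and a cone condition. The same conditions are necessary for arbitrary causal controllers, provided the consensus pattern is nondegenerate, as every observable scalar pattern is. An explicit example shows that the design works where positive state feedback does not exist.

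\section{Introduction}

Networks of tanks, compartments, queues, and populations are described by variables that cannot be negative \cite{farina}. A coordination protocol for such agents must bring their outputs together, and it must respect this constraint throughout the transient.

Positive consensus was first studied for identical agents, by static feedback \cite{valcher1,valcher2} and by observer-based protocols \cite{yang}. Li, Tang, and Li \cite{source} extended it to heterogeneous agents, switching graphs, and nonnegative disturbances. Their design combines a distributed reference generator with local tracking controllers. It requires a nonnegative solution of the regulator equations and matrix inequalities with diagonal unknowns. These conditions are only sufficient, and the feedforward gains are computed from exact models. Uncertain agents are left as future work in \cite{source} and in its sequel \cite{sequel}.

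Without the sign constraint, the theory of uncertain agents is classical. Small parameter errors can be tolerated exactly when the plant is stabilizable, detectable, and nonresonant, and a linear internal model then does the job \cite{davison,francis}; see \cite{wieland} for the role of internal models in synchronization. For positive plants, robust tracking has been obtained for constant signals, by tuning regulators for open-loop stable plants \cite{roszak2} and by nonlinear integrators \cite{briat}. We know of no counterpart of the classical solvability theorem.

One obstacle is that even stabilization by output feedback lacks an exact criterion once the state must stay nonnegative. Existing conditions concern particular controllers, such as static state feedback \cite{rami,roszak1}. The recent work \cite{ohlin} stabilizes discrete-time plants by feedback from upper and lower estimates. Its separated conditions ask for a positive stabilizing state feedback and a positive observer. For scalar loops starting from rest, real nonnegative zeros are known to be the obstruction to a nonnegative impulse response \cite{darbha}, while the general design of externally positive loops is described as open in \cite{schwab,makdah}. Eigenvector tests exist for the stabilizability of conically constrained discrete-time systems, under a domain condition and with full state information \cite{eising}.

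In this paper, we keep the feature of \cite{source} that only the agents' states have to be nonnegative. The compensators start from prescribed values, and their states and outputs may have either sign. The contributions are as follows.
\begin{itemize}
\item \emph{Linear controllers never suffice} (Theorem~\ref{th:linear}). No linear controller with bounded coefficients combines positivity with exact tracking of the prescribed trajectory, even if only one scalar parameter is uncertain.
\item \emph{A separation principle} (Theorem~\ref{th:sep}). A positive plant with unknown nonnegative inflows can be stabilized within the orthant by some causal output feedback if and only if two dual one-sided Hautus tests hold. A finite-dimensional linear time-invariant controller then suffices, and it tolerates small parameter errors.
\item \emph{An exact solvability theorem} (Theorem~\ref{th:main}). Under small parameter errors, positive consensus is achieved if each agent satisfies the two tests, nonresonance, and a cone condition. The only nonlinearity in the controller is a rectifier. For nondegenerate patterns, no causal controller that drives the agents to a linear steady state succeeds under weaker conditions. For observable scalar patterns the cone condition disappears.
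\end{itemize}
The reference generator is that of \cite{source}. The other classical tools are the Youla parametrization \cite{zhou}, P\'olya's theorem on positive multipliers \cite{hlp} (see \cite{verriest} for its use in systems theory), and internal model control with an input nonlinearity \cite{zheng}.

Section~\ref{sec:pre} collects notation and facts on positive systems, and Section~\ref{sec:form} states the problem. Section~\ref{sec:main} contains the three theorems and their proofs. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

Inequalities between vectors or matrices are entrywise, and $x\gg0$ means that every entry is positive. We write $\I$ for the identity matrix, $\one$ for the all-one vector, and $[x]_+$ for the entrywise maximum of $x$ and $0$. A triple $(A,B,C)$ is \emph{positive} if $A$ is Metzler and $B,C\ge0$. Rational matrices have real coefficients, and are \emph{stable} if their poles have negative real parts. The impulse response of a strictly proper $H(s)$ is $\check H(t)$, and $H*v$ is the zero-state response to $v$.

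For a positive triple, draw an edge $k\to j$ whenever $j\ne k$ and $a_{jk}>0$. Let $\cI$ be the set of indices reachable from a nonzero row of $B$, including those rows. Let $\cJ$ be the corresponding set for $(A^\top,C^\top)$. Thus $e^{At}B$ for $t>0$, and $(\lm\I-A)^{-1}B$ for large $\lm$, are nonnegative, and their nonzero rows are exactly those in $\cI$. Put
\[
\cV(\lm)=\{x\in\CC^n:(\lm\I-A)x\in\im B\}.
\]
For $\lm\ge0$, let $\cV_+(\lm)$ consist of the real $x\in\cV(\lm)$ that are positive on $\cI$ and zero elsewhere. Such vectors describe the nonnegative motions $e^{\lm t}x$ of the controlled system.

\begin{definition}\label{def:test}
A positive pair $(A,B)$ is \emph{orthant stabilizable} if it is stabilizable and, for all real $\lm$ and real vectors $\zeta$,
\begin{equation}\label{eq:test}
\lm\ge0,\quad \zeta^\top B=0,\quad \zeta^\top A\ge\lm\zeta^\top\quad\Longrightarrow\quad\zeta\le0 .
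\end{equation}
The pair $(C,A)$ is \emph{orthant detectable} if $(A^\top,C^\top)$ is orthant stabilizable.
\end{definition}

We use two standard facts.
\begin{itemize}
\item[(F1)] A finite sum of terms $ct^ke^{\lm t}$ with $\re\lm\ge0$ that tends to zero as $t\to\infty$ vanishes identically.
\item[(F2)] (P\'olya \cite{hlp}.) If a real polynomial $f$ is positive on $[0,\infty)$, then $(1+z)^kf(z)$ has nonnegative coefficients for all large $k$.
\end{itemize}

\begin{lemma}\label{lem:metzler}
Let $A_0$ be Metzler.
\begin{itemize}
\item[a)] There are linearly independent nonnegative eigenvectors $\xi_1,\dots,\xi_k$, with real eigenvalues $\lm_1,\dots,\lm_k$, of which every nonnegative eigenvector is a nonnegative combination.
\item[b)] For each nonzero $r\ge0$ there are $\lm\in\R$ and an integer $\rho\ge0$ such that $t^{-\rho}e^{-\lm t}e^{A_0t}r$ converges to a nonnegative eigenvector.
\end{itemize}
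\end{lemma}
\pb Part a) is the Frobenius--Victory theorem \cite{schneider}, applied to $A_0+c\I\ge0$. For b), restrict $A_0$ to the invariant coordinate subspace of the indices reachable from the support of $r$. There $e^{A_0}r\gg0$. By the Perron--Frobenius theorem, the restriction has a real eigenvalue $\lm$ whose real part exceeds that of every different eigenvalue. Hence, for some $\rho$, $t^{-\rho}e^{-\lm t}e^{A_0t}$ tends to a nonzero matrix $E\ge0$ with $A_0E=\lm E$. The required limit is $e^{-\lm}Ee^{A_0}r\ne0$. \pe

\begin{lemma}\label{lem:persist}
Let $h_\omega(t)=c_\omega^\top e^{\mathcal A_\omega t}b_\omega$, with real data depending continuously on a parameter $\omega$. Suppose that $-\eps$ is an algebraically simple eigenvalue of $\mathcal A_0$, and that the others have real parts below $-\eps$. Suppose also that $h_0(t)>0$ for $t>0$ and $\lim_{t\to\infty}e^{\eps t}h_0(t)>0$. Then, for each $\tau>0$, we have $h_\omega>0$ on $[\tau,\infty)$ for all $\omega$ near $0$.
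\end{lemma}
\pb The simple eigenvalue stays real, and it varies continuously together with its spectral projection. So $h_\omega(t)=e^{-\eps_\omega t}(a_\omega+O(e^{-\beta t}))$ uniformly for $\omega$ near $0$, with $\beta>0$ and $a_\omega\to a_0>0$. This gives positivity beyond a fixed time $t_1$. On $[\tau,t_1]$ it follows from uniform continuity. \pe

\section{Problem Formulation}\label{sec:form}

Consider $N$ agents
\begin{equation}\label{eq:agent}
\dot x_i=A_i'x_i+B_i'u_i+d_i,\qquad y_i=C_i'x_i,\qquad i=1,\dots,N,
\end{equation}
with $x_i\in\R^{n_i}$, $u_i\in\R^{m_i}$, and $y_i\in\R^l$. The inflow $d_i\ge0$ is unknown and locally essentially bounded. It covers every disturbance $D_id$ with $D_i\ge0$ and $d\ge0$ considered in \cite{source}.

Only a nominal positive triple $(A_i,B_i,C_i)$ with $B_i\neq0$ and $C_i\ne0$ is known. Primes always denote true values. The true triple belongs to the set $\cU_\delta$ of positive triples whose entries differ from the nominal ones by at most $\delta$, and for which $B_i'$ and $C_i'$ vanish wherever $B_i$ and $C_i$ do. Thus no new actuator or sensor connections appear, while $A_i'$ may contain unmodeled couplings.

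Agent $i$ holds a private reference value $r_i\in\R^{n_0}_+$. The outputs are to agree on
\begin{equation}\label{eq:pattern}
y_0=C_0x_0,\qquad \dot x_0=A_0x_0,\qquad x_0(0)=\frac1N\sum_{i=1}^Nr_i .
\end{equation}
Let $e_i=y_i-y_0$. Communication takes place over an undirected graph that switches, with a positive dwell time, among finitely many graphs. Its adjacency weights are $a_{ij}(t)\in\{0,1\}$, and $\mathcal N_i^0(t)$ consists of agent $i$ and its neighbors.

\begin{problem}\label{prob}
Find $\delta>0$, $\gamma>0$, and controllers
\begin{equation}\label{eq:general}
u_i=f_i(t,y_j,\eta_j),\qquad \dot\eta_i=g_i(t,y_j,\eta_j),\qquad j\in\mathcal N_i^0(t),
\end{equation}
with $\eta_i(0)$ a prescribed function of $r_i$, such that the following hold for all true triples in $\cU_\delta$ and all $x_i(0)\ge0$, $r_i\ge0$, and $d_i\ge0$.
\begin{itemize}
\item[1)] $x_i(t)\ge0$ for all $t\ge0$.
\item[2)] If all $d_j$ vanish, then $e_i(t)\to0$ and $x_i(t)-X_i'x_0(t)\to0$, where the matrix $X_i'$ depends only on the true parameters.
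\item[3)] With $d=\mathrm{col}(d_1,\dots,d_N)$, we have $\int_0^\infty\|e_i\|^2\dd t\le\gamma^2\int_0^\infty\|d\|^2\dd t+\kappa$ for some $\kappa$ independent of $d$.
\end{itemize}
\end{problem}

The second limit in 2) is the usual steady-state requirement of output regulation. It excludes hidden internal growth. The controllers of \cite{source} meet it for exact models, with the same average in \eqref{eq:pattern}. Unlike \cite{source}, we ask for a finite gain rather than a preassigned one.

Our necessity results do not use the form \eqref{eq:general}. They hold for every \emph{causal controller}, meaning any causal rule that determines the inputs from all outputs and reference values, and for which the closed loop has a unique solution on $[0,\infty)$.

\begin{assumption}\label{ass:pattern}
$A_0$ is Metzler, its eigenvalues have nonnegative real parts, $C_0\ge0$, and $C_0\ne0$.
\end{assumption}
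\begin{assumption}\label{ass:graph}
Each of the communication graphs is connected.
\end{assumption}
\begin{assumption}\label{ass:nondeg}
Each eigenvalue of $A_0$ has an eigenvector $\xi$ such that $C_0\xi$ has no zero entry. Moreover, $C_0\xi\gg0$ for every nonnegative eigenvector $\xi$.
\end{assumption}

Assumptions~\ref{ass:pattern} and \ref{ass:graph} are essentially those of \cite{source}. They allow constant, polynomial, and exponentially growing patterns. Assumption~\ref{ass:nondeg} is needed only for necessity. It holds whenever $l=1$ and $(C_0,A_0)$ is observable.

\section{Main Result}\label{sec:main}

We first rule out linear solutions. We then construct a local stabilizer that preserves positivity, and close a nonlinear tracking loop around it.

\subsection{Limitation of linear controllers}

\begin{theorem}\label{th:linear}
Under Assumption~\ref{ass:pattern}, no finite-dimensional linear controller with bounded, possibly time-varying, coefficients solves Problem~\ref{prob}. This remains true if the controller is centralized and measures all states, and if the only alternative to the nominal model is $A_i'=A_i+\delta\I$ for all $i$.
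\end{theorem}
\pb Suppose such a controller exists, and stack the agents. Choose the $r_i$ so that $y_0\not\equiv0$, and fix $x(0)\ge0$. Let $\Psi(t,s)$ be the block from $x$ to $x$ in the nominal closed-loop transition matrix, and let $x^0$ be the nominal solution for $d=0$. With inflow, the solution is $x^0(t)+\int_0^t\Psi(t,s)d(s)\dd s$. It is nonnegative for all $d\ge0$, so $\Psi(t,s)\ge0$. Since the coefficients are bounded, there is $\tau>0$ with $\Psi(t,s)\ge\frac12\I$ for $0\le t-s\le\tau$.

Let $x^\delta\ge0$ be the solution of the perturbed loop for the same initial data and $d=0$. It solves the nominal loop with inflow $\delta x^\delta$. Multiplying by the output matrices gives
\[
y_i^\delta(t)-y_i^0(t)\ \ge\ \frac\delta2\int_{t-\tau}^ty_i^\delta(s)\dd s\ \ge\ 0,\qquad t\ge\tau .
\]
Both $y_i^\delta-y_0$ and $y_i^0-y_0$ tend to zero, so $\int_{t-\tau}^ty_0(s)\dd s\to0$. By (F1), this integral vanishes identically. Since $y_0\ge0$, we get $y_0\equiv0$, a contradiction. \pe

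In particular, neither the controllers of \cite{source} nor their combinations with linear internal models solve Problem~\ref{prob}. The proof uses the fact that $y_0$ does not depend on the uncertain parameters.

\subsection{Positive stabilization by output feedback}

We now consider one agent and drop its index. The first lemma gives the geometric meaning of \eqref{eq:test}.

\begin{lemma}\label{lem:geom}
Let $(A,B)$ be positive and stabilizable, with $B\ne0$. For $\re\lm\ge0$, all vectors in $\cV(\lm)$ vanish outside $\cI$. The pair is orthant stabilizable if and only if $\cV_+(\lm)\ne\emptyset$ for every $\lm\ge0$.
\end{lemma}
\pb Listing $\cI$ first, we have
\[
A=\begin{bmatrix}A_{11}&A_{12}\\0&A_{22}\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\0\end{bmatrix}.
\]
By stabilizability, $A_{22}$ is Hurwitz and $(A_{11},B_1)$ is stabilizable. The first claim follows.

Suppose that \eqref{eq:test} holds and $\cV_+(\lm)=\emptyset$. A real subspace without a strictly positive vector is orthogonal to a nonzero nonnegative vector. Hence there is $\zeta_1\ne0$ with $\zeta_1^\top B_1=0$ and $\zeta_1^\top(A_{11}-\lm\I)\ge0$. Put $\zeta_2^\top=\zeta_1^\top A_{12}(\lm\I-A_{22})^{-1}$. Then $\zeta=\mathrm{col}(\zeta_1,\zeta_2)$ satisfies the premises of \eqref{eq:test}, so $\zeta\le0$. Now $\zeta^\top B=0$ forces $\zeta$ to vanish on the nonzero rows of $B$. If the $k$th entry of $\zeta$ is zero, then $(\zeta^\top A)_k\ge0$ forces $\zeta$ to vanish on every successor of $k$. Thus $\zeta_1=0$, a contradiction.

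Conversely, let $x\in\cV_+(\lm)$ and let $\zeta$ satisfy the premises. From $\zeta^\top(A-\lm\I)x=0$ we get $\zeta_1^\top(A_{11}-\lm\I)=0$, so $\zeta_1=0$ by stabilizability. Then $\zeta_2^\top(\lm\I-A_{22})\le0$. As $(\lm\I-A_{22})^{-1}\ge0$, it follows that $\zeta_2\le0$. \pe

The next lemma turns positivity on the real half-axis into positivity in time.

\begin{lemma}\label{lem:mult}
Let $T(s)$ be stable and strictly proper. Suppose that
\begin{itemize}
\item[i)] for each $\lm\ge0$ there is a real vector $q$ with $T(\lm)q\gg0$;
\item[ii)] for all sufficiently large $\lm$, $T(\lm)q\gg0$ whenever $\|q-\one\|_\infty<1/2$.
\end{itemize}
Let $\lm_*\ge0$ and $T(\lm_*)q_*\gg0$. Then there is a stable strictly proper vector $p(s)$ such that $p(\lm_*)=q_*$, $\check p(0)\gg0$, and the impulse response of $Tp$ is strictly positive for all $t>0$.
\end{lemma}
\pb Write $\theta=1/(1+\lm)$. Set $\Omega_\theta=\{q:T(\lm)q\gg0\}$ for $\theta\in(0,1]$, and $\Omega_0=\{q:\|q-\one\|_\infty<1/2\}$. These sets are nonempty and convex, and by ii) the set $\{(\theta,q):q\in\Omega_\theta\}$ is relatively open. A partition of unity gives a continuous selection on $[0,1]$ with value $q_*$ at $\theta_*=1/(1+\lm_*)$. By compactness, every uniformly close function is also a selection. Approximating by a polynomial and correcting by a small constant, we obtain a polynomial selection with the same value at $\theta_*$. This is a stable proper vector $q(s)$ with
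\[
q(\lm_*)=q_*,\qquad q(\infty)\gg0,\qquad T(\lm)q(\lm)\gg0\quad(\lm\ge0).
\]

Write the entries of $Tq$ as $f_j/\chi$, where $\chi$ is monic and Hurwitz and $\deg f_j<\deg\chi$. Each $f_j$ is positive on $[0,\infty)$, hence on $[-\alpha,\infty)$ for a common $\alpha>0$. Put $z=s+\alpha$. By (F2), there is $k$ such that all $(1+z)^kf_j$ have nonnegative coefficients in $z$. Define
\[
g(s)=\frac{\chi(s)(1+z)^k}{z^{k+\deg\chi+1}} .
\]
Each $gf_j/\chi$ is a nonzero nonnegative combination of negative powers of $s+\alpha$, so its impulse response is positive for $t>0$. Also $g$ is stable, $g(\lm_*)>0$, and $sg(s)\to1$ as $s\to\infty$. Hence $p=gq/g(\lm_*)$ has the stated properties. \pe

\begin{theorem}[Separation principle]\label{th:sep}
Let $(A,B,C)$ be positive, with $B\ne0$ and $C\ne0$. The following are equivalent.
\begin{itemize}
\item[a)] For the nominal plant, some causal output feedback keeps $x\ge0$ for all $x(0)\ge0$ and $d\ge0$, and gives $x(t)\to0$ when $d=0$.
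\item[b)] $(A,B)$ is orthant stabilizable and $(C,A)$ is orthant detectable.
\item[c)] There are $\delta>0$ and a strictly proper linear time-invariant controller $u=K*y$, of finite order and started at zero, with the following property. For every plant in $\cU_\delta$, the closed-loop matrix is Hurwitz and $x\ge0$ for all $x(0)\ge0$ and $d\ge0$.
\end{itemize}
\end{theorem}
\pb Clearly c) implies a).

\emph{a) implies b).} Let $d=0$. If $\zeta^\top B=0$ and $\zeta^\top A=\lm\zeta^\top$ with $\re\lm\ge0$, then $\zeta^\top x(t)=e^{\lm t}\zeta^\top x(0)$. This tends to zero for all $x(0)\ge0$, so $\zeta=0$. Thus $(A,B)$ is stabilizable. Under the premises of \eqref{eq:test}, $x\ge0$ gives $\frac{\mathrm d}{\mathrm dt}\zeta^\top x\ge\lm\zeta^\top x$. So $\zeta^\top x(0)\le0$ for all $x(0)\ge0$, that is, $\zeta\le0$.

For the dual test, let $(x,u)$ be the closed-loop solution with $x(0)=\one$ and $d=0$, and let $\theta>0$ be small. If $Cz=0$ and $Az=\lm z$ with $\re\lm\ge0$, then $x+\theta\re(e^{\lm t}z)$ is a plant trajectory with the same input and output as $x$. It is therefore a closed-loop solution, and it starts in the orthant. Hence $\re(e^{\lm t}z)\to0$, which gives $z=0$. Finally, let $z$ be real, with $Cz=0$, $Az\ge\lm z$, and $\lm\ge0$. In the same way, $x-\theta e^{\lm t}z$ is the closed-loop solution for the inflow
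\[
d(t)=\theta e^{\lm t}(A-\lm\I)z\ge0 .
\]
It is nonnegative while $x(t)\to0$, so $z\le0$.

\emph{b) implies c).} We proceed in three steps.

\emph{Step 1: a strictly positive direction.} Choose $F$ and $L$, without sign restrictions, such that $A_F=A+BF$ and $A_L=A-LC$ are Hurwitz. Put
\[
H=(s\I-A_F)^{-1}B,\quad M=\I+FH,\quad \tilde H=C(s\I-A_L)^{-1},\quad \tilde M=\I-\tilde HL .
\]
Then $(s\I-A)H=BM$ and $\tilde H(s\I-A)=\tilde MC$. For $\lm\ge0$ we have $\im H(\lm)=\cV(\lm)$. By Lemma~\ref{lem:geom}, the rows of $H$ outside $\cI$ vanish, and those in $\cI$ satisfy i) of Lemma~\ref{lem:mult}. They satisfy ii) because $H(\lm)=(\lm\I-A)^{-1}BM(\lm)$ and $M(\infty)=\I$. Let $p$ be the resulting vector, and obtain $\tilde p$ from $\tilde H^\top$ in the same way.

The impulse response $\check h$ of $h=Hp\,\tilde p^\top\tilde H$ is then positive on $\cI\times\cJ$ for $t>0$. Choose an integer $\nu\ge3$ exceeding the order of vanishing at $t=0$ of each of these analytic entries. Choose $\eps\in(0,1)$ such that the eigenvalues of $A_F,A_L$ and the poles of $p,\tilde p$ have real parts below $-\eps$. The impulse response of $h/(s+\eps)$ satisfies, on $\cI\times\cJ$,
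\begin{equation}\label{eq:lower}
e^{-\eps t}\int_0^te^{\eps s}\check h(s)\dd s\ \ge\ c_1\min\{t^\nu,1\}e^{-\eps t}
\end{equation}
for some $c_1>0$.

\emph{Step 2: the nominal loop.} For a stable, strictly proper, minimally realized $Q$, consider the controller
\[
\dot{\hat x}=A\hat x+Bu+L(y-C\hat x),\qquad u=F\hat x+Q*(y-C\hat x),\qquad \hat x(0)=0 .
\]
The closed-loop eigenvalues are those of $A_F$, $A_L$, and $Q$. Let $W=F(s\I-A_F)^{-1}L+MQ$. The innovation $y-C\hat x$ has transform $\tilde Hx(0)$, and $u$ is obtained from it through $W$. Hence the transfer matrix $\Phi$ from $x(0)$, or from $d$, to $x$, and the controller transfer matrix $K$, are
\begin{equation}\label{eq:youla}
\Phi=(s\I-A)^{-1}+(s\I-A)^{-1}BW\tilde H,\qquad K=(\I+W\tilde HB)^{-1}W\tilde M .
\end{equation}
Let $Q_0$ consist of the first $\nu$ terms in the expansion of $-M^{-1}F(s\I-A_F)^{-1}L$ in powers of $1/(s+1)$. For $Q=Q_0$ we have $W=O(s^{-\nu-1})$ at infinity. The corresponding $\Phi_0$ therefore satisfies $\check\Phi_0(t)=e^{At}+O(t^{\nu})$ as $t\to0$. Moreover, $\check\Phi_0(t)=o(e^{-\eps t})$ as $t\to\infty$. Since $e^{At}\ge0$, every entry of $\check\Phi_0(t)$ is at least $-c_2\min\{t^\nu,1\}e^{-\eps t}$ for some $c_2>0$. Take
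\[
Q=Q_0+\varrho\,\frac{p\,\tilde p^\top}{s+\eps},\qquad \varrho>c_2/c_1 .
\]
By \eqref{eq:youla}, $\Phi=\Phi_0+\varrho h/(s+\eps)$. By \eqref{eq:lower}, the entries of $\check\Phi(t)$ in $\cI\times\cJ$ are positive for $t>0$, and their products with $e^{\eps t}$ have positive limits. The residue of $Q$ at $-\eps$ has rank one, so $-\eps$ is a simple and strictly dominant closed-loop eigenvalue. Finally, $\nu\ge3$ and \eqref{eq:youla} give
\[
K(s)=\varrho\,\check p(0)\check{\tilde p}(0)^\top s^{-3}+O(s^{-4}).
\]
Thus $\check K\ge0$ on some interval $[0,\tau]$.

\emph{Step 3: perturbations.} Subtract $\theta\I$ from the state matrix of the controller, where $\theta\ge0$ is small. This multiplies $\check K$ by $e^{-\theta t}$. It will be used later to keep the controller's eigenvalues off a given finite set.

For a plant in $\cU_\delta$, write $A'=A^\circ+A^+$. Here $A^+\ge0$ contains the off-diagonal entries of $A'$ at positions where $A$ vanishes. Let $\Phi^\circ$ be the closed-loop transfer matrix for $(A^\circ,B',C')$. For small $\theta$ and $\delta$, all closed-loop matrices are Hurwitz, and Lemma~\ref{lem:persist} gives $\check\Phi^\circ>0$ on $\cI\times\cJ$ for $t\ge\tau$. With $E(t)=e^{A^\circ t}$, we also have the Volterra series
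\begin{equation}\label{eq:volterra}
\check\Phi^\circ=E+EB'*\check K*C'E+EB'*\check K*C'EB'*\check K*C'E+\cdots .
\end{equation}
All its terms are nonnegative on $[0,\tau]$. All but the first vanish outside $\cI\times\cJ$ at all times. Hence $\check\Phi^\circ\ge0$ everywhere. The true state satisfies $x=\check\Phi^\circ x(0)+\Phi^\circ*(A^+x+d)$, and iterating this Volterra equation gives $x\ge0$. \pe

\subsection{Algorithm design and solvability analysis}

As in \cite{source}, each agent runs a reference generator. We attach to it the stabilizer $K_i$ and a rectified internal model loop:
\begin{equation}\label{eq:ctrl}
\begin{aligned}
u_i&=K_i*y_i+P_i*v_i,\\
v_i&=\big[\,U_iw_i-Z_i*(y_i-G_i*v_i)\,\big]_+,\\
\dot w_i&=A_0w_i+\mu\sum_{j=1}^Na_{ij}(t)(w_j-w_i),\qquad w_i(0)=r_i .
\end{aligned}
\end{equation}
Here $U_i$ is constant, $P_i$ is stable and proper, and $G_i,Z_i$ are stable and strictly proper. All filters start at zero. There is no algebraic loop, and the closed loop is globally Lipschitz.

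Let $\underline\lm>0$ be the smallest algebraic connectivity of the graphs, and take $\mu\ge\|A_0\|/\underline\lm+1$. The average of the $w_i$ equals $x_0$. The stacked deviation $\tilde w$ from this average satisfies $\frac{\mathrm d}{\mathrm dt}\|\tilde w\|^2\le2(\|A_0\|-\mu\underline\lm)\|\tilde w\|^2$. This yields the estimate of \cite[Lemma 2]{source},
\begin{equation}\label{eq:gen}
\|w_i(t)-x_0(t)\|\le\|\tilde w(0)\|e^{-\underline\lm t}.
\end{equation}

The following is the main theorem. The sets $\cV_i$ and $\cV_{i+}$ refer to the nominal pair $(A_i,B_i)$.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{ass:pattern} and \ref{ass:graph}, Problem~\ref{prob} is solved by a controller \eqref{eq:ctrl} if every agent satisfies the following conditions.
\begin{itemize}
\item[(C1)] $(A_i,B_i)$ is orthant stabilizable and $(C_i,A_i)$ is orthant detectable.
\item[(C2)] $\operatorname{rank}\begin{bmatrix}A_i-\lm\I&B_i\\C_i&0\end{bmatrix}=n_i+l$ for every eigenvalue $\lm$ of $A_0$.
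\item[(C3)] $C_0\xi\in C_i\cV_{i+}(\lm)$ whenever $A_0\xi=\lm\xi$, $\xi\ge0$, and $\xi\ne0$.
\end{itemize}
The convergence in 2) is then exponential. Conversely, if any causal controller achieves 1) and 2) for some $\delta>0$, then (C1) holds. If Assumption~\ref{ass:nondeg} also holds, so do (C2) and (C3).
\end{theorem}
\pb We drop the index $i$. For a stabilizable pair, (C2) says that $C\cV(\lm)=\CC^l$ at each eigenvalue of $A_0$.

\emph{Necessity.} Set all $r_j=0$, so that $x_0\equiv0$. The nominal network, viewed as one plant, then satisfies a) of Theorem~\ref{th:sep}. It passes both tests, and so does each of its diagonal blocks. This is (C1).

Now let the true triple of the agent be $(A,B,SC)$, with $S$ diagonal and close to $\I$. Let $d=0$ and let all $r_j$ equal $r\ge0$. Choose $\Pi$ with $\ker\Pi=\im B$. For each $\tau>0$,
\[
\Pi\Big(x(t+\tau)-x(t)-A\int_t^{t+\tau}x(s)\dd s\Big)=0 .
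\]
By 2), it follows that $\Pi(X'A_0-AX')\int_t^{t+\tau}x_0(s)\dd s\to0$ and $(SCX'-C_0)x_0(t)\to0$. Since $\tau$ and $r\ge0$ are arbitrary, (F1) gives
\[
\Pi(X'A_0-AX')=0,\qquad SCX'=C_0 .
\]
Thus $A_0\xi=\lm\xi$ implies $X'\xi\in\cV(\lm)$ and $CX'\xi=S^{-1}C_0\xi$. If $C_0\xi$ has no zero entry, these vectors span $\CC^l$ as $S$ varies. This proves (C2).

If $\xi\ge0$, take $r=\xi$. Then $x(t)-e^{\lm t}X'\xi\to0$ with $x\ge0$ and $\lm\ge0$, so $X'\xi\ge0$. Pick $x^+\in\cV_+(\lm)$ by Lemma~\ref{lem:geom}. Since $C_0\xi\gg0$, for small $\theta>0$ we may choose $S$ with $S^{-1}C_0\xi=C_0\xi-\theta Cx^+$. Then $X'\xi+\theta x^+$ lies in $\cV_+(\lm)$ and is mapped by $C$ to $C_0\xi$. This proves (C3).

\emph{Sufficiency.} Let $K$ be the controller built in Theorem~\ref{th:sep}, with no eigenvalue in common with $A_0$. Let $\Phi$ and $\Phi'$ be its nominal and true closed-loop transfer matrices, and let $\xi_j,\lm_j$ be as in Lemma~\ref{lem:metzler}. We reduce $\delta$ finitely many times below.

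\emph{Step 1: the filter $P$.} Put $T=\Phi B$. We have $\check T\ge0$, and by \eqref{eq:volterra} its nonzero rows are exactly those in $\cI$. These rows therefore satisfy i) and ii) of Lemma~\ref{lem:mult}. At an eigenvalue $\lm$ of $A_0$ we have $\Phi(\lm)=(\lm\I-A-BK(\lm)C)^{-1}$, so $\im T(\lm)=\cV(\lm)$.

By (C2), the set $C\cV_+(\lm_j)$ is open in $\R^l$ and does not contain $0$. By (C3), it contains $C_0\xi_j$. So there are $x^{j1},\dots,x^{jl}\in\cV_+(\lm_j)$ whose images under $C$ form a basis of $\R^l$ with average $C_0\xi_j$. Lemma~\ref{lem:mult} gives vectors $p_{ja}$ such that $T(\lm_j)p_{ja}(\lm_j)=x^{ja}$, $\check p_{ja}(0)\gg0$, and $Tp_{ja}$ has a positive impulse response on $\cI$. Choose $\eps_1>0$ such that the nominal closed-loop eigenvalues and the poles of all $p_{ja}$ have real parts below $-\eps_1$. Define
\[
P=\Big[\ \frac{p_{11}}{s+\eps_1}\ \ \cdots\ \ \frac{p_{kl}}{s+\eps_1}\ \ \ \I_m\ \Big],\qquad G=C\Phi BP,\qquad G'=C'\Phi'B'P .
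\]

We claim that $\Phi^\circ B'P$ has a nonnegative impulse response for small $\delta$. For the last $m$ columns this follows from $\check\Phi^\circ\ge0$. For the others it holds on an initial interval $[0,\tau_1]$ on which all $\check p_{ja}\ge0$. For $t\ge\tau_1$, the rows in $\cI$ are positive by Lemma~\ref{lem:persist}, and the remaining rows vanish by \eqref{eq:volterra}. This proves the claim. The true state satisfies
\[
x=\check\Phi^\circ x(0)+(\Phi^\circ B'P)*v+\Phi^\circ*(A^+x+d).
\]
Since $v\ge0$, iteration gives $x\ge0$. This is property 1).

We need two more properties of $G$. It has full row rank at every eigenvalue of $A_0$, by (C2) and the identity block of $P$. Moreover,
\begin{equation}\label{eq:vj}
G(\lm_j)v^j=C_0\xi_j\quad\text{for some } v^j\gg0 .
\end{equation}
Indeed, $l$ columns of $G(\lm_j)$ form a basis in which $C_0\xi_j$ has positive coordinates. These coordinates remain positive when the other columns are given small positive weights.

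\emph{Step 2: the gains $Z$ and $U$.} For a stable strictly proper $R(s)$ and a constant matrix $Y$ with $n_0$ columns, define
\[
R\langle Y\rangle=\int_0^\infty\check R(t)Ye^{-A_0t}\dd t .
\]
The integral converges because $e^{-A_0t}$ grows at most polynomially. For the same reason,
\begin{equation}\label{eq:steady}
R*(Yx_0)-R\langle Y\rangle x_0\quad\text{decays exponentially.}
\end{equation}
Directly from the definition, $(R_1R_2)\langle Y\rangle=R_1\langle R_2\langle Y\rangle\rangle$, and $R\langle Y\rangle\xi_j=R(\lm_j)Y\xi_j$. If $\Pi_\lm$ are the spectral projections of $A_0$, then
\[
R\langle Y\rangle=\sum_\lm\sum_{a<n_0}\frac1{a!}R^{(a)}(\lm)\,Y(A_0-\lm\I)^a\Pi_\lm .
\]
Near each eigenvalue of $A_0$, $G$ has an analytic right inverse. Hermite interpolation therefore gives a real matrix polynomial $Z$ in $1/(s+1)$, without constant term, such that $GZ-\I$ vanishes to order $n_0$ at these eigenvalues. Then $(GZ)\langle Y\rangle=Y$ for all $Y$. Since the $\xi_j$ are independent, there is $U_1$ with $U_1\xi_j=v^j$ for all $j$. Set $U=U_1+Z\langle C_0-G\langle U_1\rangle\rangle$. By \eqref{eq:vj},
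\begin{equation}\label{eq:U}
G\langle U\rangle=C_0,\qquad U\xi_j=v^j\gg0 .
\end{equation}
This completes the design. It uses only the agent's nominal model and the pattern.

\emph{Step 3: the true steady state.} Let $\Delta=Z(G'-G)$. Choose $\beta\in(0,\min\{1,\underline\lm\})$ such that, for small $\delta$, the impulse responses of $\Phi'$, $\Phi'B'P$, and $Z$ are uniformly $O(e^{-2\beta t})$. Then $\int_0^\infty e^{\beta t}\|\check\Delta(t)\|\dd t\to0$ uniformly as $\delta\to0$. We take $\delta$ so small that this integral is at most $1/2$, and that the linear equation
\begin{equation}\label{eq:Utrue}
U'+\Delta\langle U'\rangle=U
\end{equation}
has a unique solution, with $U'\xi_j\gg0$ for all $j$. Applying $G\langle\cdot\rangle$ to \eqref{eq:Utrue} and using \eqref{eq:U} gives $G'\langle U'\rangle=C_0$. Hence $X'=(\Phi'B'P)\langle U'\rangle$ satisfies $C'X'=C_0$.

Put $v^*=U'x_0$. By Lemma~\ref{lem:metzler}, either $x_0\equiv0$ or $v^*(t)\gg0$ for all large $t$. In both cases $v^*-[v^*]_+$ has compact support.

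\emph{Step 4: convergence and gain.} The true output is $y=G'*v+y^f$, where $y^f=C'\check\Phi'x(0)+C'\Phi'*d$. Thus
\[
v=[\,Uw-Z*y^f-\Delta*v\,]_+ .
\]
By \eqref{eq:steady} and \eqref{eq:Utrue}, $v^*=Ux_0-\Delta*v^*+O(e^{-\beta t})$. The map $[\,\cdot\,]_+$ is nonexpansive. Using \eqref{eq:gen} and the compact support just noted, we find that $\tilde v=v-v^*$ satisfies
\begin{equation}\label{eq:smallgain}
\|\tilde v(t)\|\le ce^{-\beta t}+\big\|\big((ZC'\Phi')*d\big)(t)\big\|+\int_0^t\|\check\Delta(t-s)\|\,\|\tilde v(s)\|\dd s,
\end{equation}
where $c$ does not depend on $d$. By \eqref{eq:steady} again,
\begin{equation}\label{eq:xerr}
x-X'x_0=(\Phi'B'P)*\tilde v+\Phi'*d+O(e^{-\beta t}),\qquad e=C'(x-X'x_0),
\end{equation}
with a remainder independent of $d$.

For $d=0$, multiply \eqref{eq:smallgain} by $e^{\beta t}$ and take suprema over finite intervals. This gives $\|\tilde v(t)\|\le2ce^{-\beta t}$, so \eqref{eq:xerr} proves 2) with exponential convergence. For general $d$, take $L_2$ norms over finite intervals and use Young's inequality. This gives $\|\tilde v\|_2\le c'+\gamma_1\|d\|_2$, with $\gamma_1$ uniform on $\cU_\delta$. Then \eqref{eq:xerr} proves 3). Taking the smallest $\delta$ and the largest $\gamma$ over the agents completes the proof. \pe

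For scalar outputs the criterion simplifies.

\begin{corollary}\label{cor:scalar}
Suppose that Assumptions~\ref{ass:pattern} and \ref{ass:graph} hold, $l=1$, and $(C_0,A_0)$ is observable. Then Problem~\ref{prob} is solvable if and only if every agent satisfies (C1) and (C2). If moreover $A_0$ has real eigenvalues and no $C_i(s\I-A_i)^{-1}B_i$ is identically zero, then (C1) alone is necessary and sufficient.
\end{corollary}
\pb Assumption~\ref{ass:nondeg} holds. Either (C2) or a nonzero transfer function implies that $C_i$ has a positive entry in $\cI$. Under (C1), Lemma~\ref{lem:geom} then gives $C_i\cV_{i+}(\lm)=(0,\infty)$ for every $\lm\ge0$. This yields (C3), and also (C2) at real eigenvalues. \pe

\begin{remark}
If $A+BF$ is Metzler and Hurwitz, the premises of \eqref{eq:test} give $\zeta^\top(\lm\I-A-BF)\le0$, and hence $\zeta\le0$. So the inequalities of \cite[Theorem 2]{source} imply (C1). The eight agents simulated there also satisfy (C2) and (C3), by the argument for Corollary~\ref{cor:scalar}. Their consensus can therefore be made insensitive to small parameter errors.
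\end{remark}

\begin{remark}
For a controllable single-input pair, $\cV(\lm)$ is spanned by $\operatorname{adj}(\lm\I-A)B$. By Lemma~\ref{lem:geom}, the pair is orthant stabilizable exactly when no entry of $\operatorname{adj}(s\I-A)B$ has a root in $[0,\infty)$. In general, \eqref{eq:test} is a one-parameter family of linear feasibility problems. Condition (C3) only has to be checked at $\xi_1,\dots,\xi_k$.
\end{remark}

\begin{remark}
The rectifier may be replaced entrywise by $(a+\sqrt{a^2+e^{-2t}})/2$, which makes the local controller smooth. This function is nonnegative and differs from $[a]_+$ by at most $e^{-t}/2$, which is absorbed in \eqref{eq:smallgain}. Also, the graph enters the proof only through the exponential convergence in \eqref{eq:gen}. Any other generator with this property may be used.
\end{remark}

\section{Examples}\label{sec:ex}

Both examples use the constant pattern $A_0=0$, $C_0=1$, and can be checked by hand.

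\emph{An agent without a positive state feedback.} Let
\[
A=\begin{bmatrix}0&1&0\\0&0&1\\1&0&0\end{bmatrix},\qquad B=\one,\qquad C=\one^\top .
\]
If $A+BF$ is Metzler, then $F\ge0$, so $A+BF$ is unstable. The inequalities of \cite{source} are therefore infeasible, and no dynamic compensator gives a Metzler and Hurwitz closed-loop matrix. However, the uncontrollable and unobservable eigenvalues $(-1\pm\mathrm i\sqrt3)/2$ are stable, and $\one\in\cV_+(\lm)$ for all $\lm\ge0$. The same holds for the dual pair. So (C1) holds and Corollary~\ref{cor:scalar} applies.

Here a first-order stabilizer is enough. With
\[
K(s)=\frac{2s-6}{3s+16},
\]
the nominal free output is $y(t)=\varphi(t)y(0)$, where $\varphi(t)=3e^{-t/3}-2e^{-2t}$. Moreover,
\[
\check\Phi(t)=e^{At}+\tfrac13\big(\varphi(t)-e^t\big)\one\one^\top .
\]
The entries of this matrix are $\frac13\varphi(t)+\frac23e^{-t/2}\cos(\frac{\sqrt3}2t+\frac{2\pi k}3)$ with $k\in\{0,1,2\}$. Let $t_1=\frac23\ln2$. For $t\ge t_1$ we have $e^{t/2}\varphi(t)\ge3\cdot2^{1/9}-1>2$. On $[0,t_1]$, the function $\varphi(t)-e^t$ is concave, vanishes at $0$, and is positive at $t_1$. Hence $\check\Phi(t)\gg0$ for all $t>0$.

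The controller has gain $2/3$ at high frequency and $-3/8$ at zero frequency. It first pushes the state away from the boundary of the orthant and only then pulls it down. The input generated by each unit initial state is positive on a short interval, also for nearby plants. The eigenvalue $-1/3$ is simple and dominant, so Lemma~\ref{lem:persist} shows that positivity survives small perturbations. Steps 3 and 4 of the proof of Theorem~\ref{th:main} then apply to \eqref{eq:ctrl} with
\[
P=1,\qquad G(s)=\frac{3(3s+16)}{(3s+1)(s+2)},\qquad Z(s)=\frac1{24(s+1)},\qquad U=\frac1{24}.
\]

\emph{An agent that no controller can handle.} Let $A=\operatorname{diag}(1,2)$, $B=\one$, and $C=\one^\top$. This agent is controllable and observable. It satisfies (C2) and (C3), and \eqref{eq:test} holds at $\lm=0$. But \eqref{eq:test} fails at $\lm=1$ for $\zeta=\mathrm{col}(-1,1)$. By Theorem~\ref{th:main}, Problem~\ref{prob} is unsolvable for every network containing this agent. Thus the test must be checked on the whole half-axis, and not only at the eigenvalues of the pattern.

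\section{Conclusion}\label{sec:con}

We have characterized positive consensus of heterogeneous agents under small parameter errors and nonnegative inflows, for nondegenerate patterns. Positivity replaces stabilizability and detectability by two one-sided Hautus tests and adds a cone condition on the pattern. It also rules out linear controllers with bounded coefficients, and a rectifier in the internal model loop is enough to overcome this. The construction does not optimize the controller order, the radius $\delta$, or the gain $\gamma$. These quantitative questions, and patterns that violate Assumption~\ref{ass:nondeg}, remain open.

\end{document}
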